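# A SHORT PROOF OF A CORRECTED $L^4$ CONVERGENCE THEOREM FOR PARTICLE FILTERS WITH GENERAL IMPORTANCE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mbalawata and Särkkä (2014) stated an $L^4$ error bound, for unbounded test functions, for a particle filter that redraws its samples until their mean weight reaches a threshold. We give a short, self-contained proof of a corrected form of their theorem. For bounded weights and thresholds below the predictive likelihoods, a redraw up to a fixed time has probability $O(N^{-2})$. Outside that event the fourth moment of the error is $O(N^{-2})$ for every test function with a finite posterior fourth moment. Runs that finish after redraws can be included under either of two conditions: one equals the original hypothesis for the bootstrap filter, and the other is an estimate on which the original proof relies. A correction is unavoidable, since we exhibit a model that satisfies all the original hypotheses and has infinite $L^4$ error for every $N$.

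***Index Terms*—** Particle filter; $L^4$ convergence; unnormalized measure; unbounded function; counterexample

## 1. INTRODUCTION

Consider a hidden Markov chain in $\mathbb R^n$ with transition density $f$, observed through a measurement density $g$:

$$x_t\sim f(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t).\tag{1}$$

A particle filter estimates $\mathbb E[\phi(x_t)\mid y_{1:t}]$ by averaging $\phi$ over $N$ simulated states. The question is how fast the error of this estimate decays with $N$.

For bounded $\phi$ the answer is classical [2]. For unbounded $\phi$, the division by a random sum of weights causes difficulty. Hu, Schön and Ljung [3, 4] handled it for the bootstrap filter by redrawing the samples whenever that sum is too small. Mbalawata and Särkkä adapted their argument to general importance distributions with bounded weights [1], and then to weights satisfying moment conditions [5]. Related moment bounds are known under drift conditions [6] and for a single importance sampling step [7].

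The proof in [1] carries two coupled estimates through the normalized filter. At every time it splits the error into three terms, controls the bias caused by redrawing, and estimates a ratio. It also takes four lemmas and the initialization and resampling steps from [3]. The proof below uses one elementary inequality, one linear recursion and one division. We multiply the filter by the product of its mean weights, which makes its evolution linear. The thresholds bound exactly this product from below, so we can divide by it at the end. The unnormalized particle measure, its unbiasedness and its decomposition into local errors are due to Del Moral; see [8, Ch. 7]. Our contribution is their application to the thresholded filter, together with the counterexamples.

We do not prove [1, Theorem 3.1] word for word, because it is false in that form. Its assertion that no infinite loop occurs must be understood asymptotically (Example 4.1). Its error bound must either exclude a rare event or use a further condition (Example 4.2). Theorem 3.1 below proves both corrected forms of the bound, with the original rate.

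## 2. PARTICLE FILTERING

Fix the measurements and write $(\mu,\phi)=\int\phi\,\mathrm d\mu$. Let $q$ be an importance density that is positive wherever $gf$ is. Define the weight function, taken to be zero where $q=0$, and a kernel $K_s$ by

$$\rho_s(x',x)=\frac{g(y_s\mid x')f(x'\mid x)}{q(x'\mid x,y_s)},\qquad K_s\phi(x)=\int\phi(x')\,\rho_s(x',x)\,q(x'\mid x,y_s)\,\mathrm dx'.$$

The filtering distributions $\pi_s$, denoted $\pi_{s|s}$ in [1], satisfy

$$z_s\,(\pi_s,\phi)=(\pi_{s-1},K_s\phi),\qquad z_s=(\pi_{s-1},K_s1),\tag{2}$$

where $z_s$ is the predictive likelihood of $y_s$. Choose thresholds $\gamma_s$ and a doubly stochastic $N\times N$ matrix $(\alpha^i_j)$. The usual choice is the identity matrix.

**Algorithm 2.1** (Modified particle filter [1, 3])**.** *Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$. For $s=1,2,\dots$ do the following.*

1. *Draw a batch: independently for each $i$, pick a parent $j$ with probability $\alpha_j^i$, sample $\bar x_s^i\sim q(\cdot\mid x_{s-1}^j,y_s)$, and set $w_s^i=\rho_s(\bar x_s^i,x_{s-1}^j)$.*
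2. *Accept the batch if $W_s:=N^{-1}\sum_iw_s^i\ge\gamma_s$. Otherwise discard it and repeat step 1.*
3. *Draw $x_s^1,\dots,x_s^N$ independently from $(NW_s)^{-1}\sum_iw_s^i\,\delta_{\bar x_s^i}$.*

*The estimate of $\pi_s$ is $\pi_s^N=N^{-1}\sum_i\delta_{x_s^i}$.*

Two conventions are spelled out here. The weight is evaluated at the parent actually used, as [1, Eq. (16)] requires. The test is on the mean weight of the batch, as in [1, Eq. (18)].

## 3. CONVERGENCE WITH GENERAL IMPORTANCE DISTRIBUTIONS

Fix $t\ge1$. The basic conditions are as follows (cf. [1, 3]).

- H0: $0<\gamma_s<z_s$ for $s\le t$.
- H1: $\rho_s\le C_\rho<\infty$ for $s\le t$.
- H2: $\sup_x|\phi(x)|^4g(y_t\mid x)<\infty$.

The inequality $\gamma_s<z_s$ is not displayed in [1], but [1, Eq. (18)] needs it, and Example 4.1 shows that it cannot be dropped. We do not need the bounds on $f$ and $g$ assumed in [1]. To include runs with redraws, we use either one of the following conditions.

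- H2′: $B:=\sup_{x,x'}|\phi(x')|^4\rho_t(x',x)<\infty$.
- H3: For $s\le t$, the probability $p_s$ of accepting a batch, given the particles at time $s-1$, almost surely lies in $\{0\}\cup[\delta,1]$, where $\delta>0$ does not depend on $N$.

For the bootstrap filter, H2′ is H2. Condition H3 is a weakening of the estimate $p_s\ge1-\epsilon$, which is asserted in [1, Eq. (18)] and used throughout that proof. That estimate is deduced there from an unconditional moment bound, and it does not hold in general.

Let $T_t$ be the event that the algorithm completes time $t$. Let $G_t\subseteq T_t$ be the event that it does so without rejecting a batch. On $T_t$ define the error $\Delta=(\pi_t^N,\phi)-(\pi_t,\phi)$. We write $\mathbb E[X;A]=\mathbb E[X1_A]$, $\|X\|_4=(\mathbb E|X|^4)^{1/4}$ and, as in [1],

$$\|\phi\|_{t,4}=\max\{1,\ (\pi_s,|\phi|^4)^{1/4},\ s=0,\dots,t\}.$$

**Theorem 3.1.** *Assume H0 and H1. There are constants $a_t,b_t$, independent of $N$ and $\phi$, for which the following hold.*

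1. *For every $N$, $P(T_t^c)\le P(G_t^c)\le a_t/N^2$. Hence, almost surely, for all sufficiently large $N$ there is no infinite loop, and indeed no redraw, up to time $t$.*

2. *If $(\pi_t,|\phi|^4)<\infty$, and in particular under H2, then for every $N$*
$$\mathbb E[\Delta^4;G_t]\le b_t\,\frac{(\pi_t,|\phi|^4)}{N^2}\le b_t\,\frac{\|\phi\|_{t,4}^4}{N^2}.\tag{3}$$

3. *If in addition H2′ or H3 holds, then*
$$\mathbb E[\Delta^4;T_t]\le C_t\,\frac{\|\phi\|_{t,4}^4}{N^2},\tag{4}$$
*with $C_t=b_t+16a_tB/\gamma_t$ under H2′ and $C_t=b_t\delta^{-t}$ under H3.*

*Proof.* We use one standard inequality. If $S$ is the average of variables $\xi_1,\dots,\xi_N\in L^4$ that are conditionally independent given a $\sigma$-algebra $\mathcal F$, then

$$\|S-\mathbb E[S\mid\mathcal F]\|_4\le\frac3{\sqrt N}\Big(\frac1N\sum_i\mathbb E\,\xi_i^4\Big)^{1/4}.\tag{5}$$

To see this, put $\eta_i=\xi_i-\mathbb E[\xi_i\mid\mathcal F]$, so that $\|\eta_i\|_4\le2\|\xi_i\|_4$. In the expansion of $(\sum_i\eta_i)^4$, every term in which some index occurs exactly once has mean zero. Therefore

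$$\mathbb E\Big(\sum_i\eta_i\Big)^4\le3\,\mathbb E\Big(\sum_i\eta_i^2\Big)^2\le3N\sum_i\mathbb E\,\eta_i^4\le48N\sum_i\mathbb E\,\xi_i^4,$$

and (5) follows because $48<3^4$.

Dividing $g$, $\rho_s$ and $\gamma_s$ by $C_\rho$ changes neither $\pi_s$ nor the algorithm nor $B/\gamma_t$. We may thus assume $\rho_s\le1$, which gives $K_s1\le1$ and $\gamma_s<z_s\le1$.

For parts 1 and 2 we may also *switch the test off*: always keep the first batch, and resample uniformly if all its weights vanish. Run on the same random numbers, the two algorithms agree until the first rejection. So neither the event $G_t=\{W_s\ge\gamma_s\text{ for all }s\le t\}$ nor the value of $\Delta$ on it is affected.

*The linear recursion.* Put $Z_s=z_1\cdots z_s$ and $Z_s^N=W_1\cdots W_s$, with $Z_0=Z_0^N=1$. Both lie in $[0,1]$. Define

$$\nu_s=Z_s\pi_s,\qquad\nu_s^N=Z_s^N\pi_s^N,\qquad\bar\nu_s^N=\frac{Z_{s-1}^N}N\sum_iw_s^i\,\delta_{\bar x_s^i}.$$

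By (2), $(\nu_s,\phi)=(\nu_{s-1},K_s\phi)$. Let $\mathcal F_{s-1}$ and $\bar{\mathcal F}_s$ be the histories just before and just after the batch at time $s$ is drawn. Step 1, with $\sum_i\alpha_j^i=1$, and step 3 give

$$\mathbb E[(\bar\nu_s^N,\phi)\mid\mathcal F_{s-1}]=(\nu_{s-1}^N,K_s\phi),\qquad\mathbb E[(\nu_s^N,\phi)\mid\bar{\mathcal F}_s]=(\bar\nu_s^N,\phi).\tag{6}$$

Iterating (6) for $\phi\ge0$ shows that $\bar\nu_s^N$ and $\nu_s^N$ both have mean $\nu_s$. In particular, (6) extends to every $\nu_s$-integrable $\phi$.

Now let $(\nu_s,|\phi|^4)<\infty$. Each of $(\bar\nu_s^N,\phi)$ and $(\nu_s^N,\phi)$ is an average of $N$ terms that are independent under the corresponding conditioning in (6). Each term $\xi_i$ is a value of $\phi$ times a coefficient $c\in[0,1]$, namely $Z_{s-1}^Nw_s^i$ or $Z_s^N$. Since $c^4\le c$ and both measures have mean $\nu_s$, in both cases $N^{-1}\sum_i\mathbb E\,\xi_i^4\le(\nu_s,|\phi|^4)$. Applying (5) twice, we find that $e_s(\phi):=\|(\nu_s^N-\nu_s,\phi)\|_4$ satisfies

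$$e_s(\phi)\le e_{s-1}(K_s\phi)+\frac6{\sqrt N}\,(\nu_s,|\phi|^4)^{1/4}.$$

As $K_s1\le1$, Jensen's inequality gives $(\nu_{s-1},|K_s\phi|^4)\le(\nu_s,|\phi|^4)$. Induction, started by applying (5) to the initial sample, now yields

$$\|(\nu_s^N-\nu_s,\phi)\|_4\le\frac{6s+3}{\sqrt N}\,(\nu_s,|\phi|^4)^{1/4}.\tag{7}$$

*Part 1.* If $W_s<\gamma_s$, then $Z_s^N-\gamma_sZ_{s-1}^N\le0$. This variable has mean $d_s=Z_{s-1}(z_s-\gamma_s)>0$. By (7) with $\phi=1$, its $L^4$ distance from $d_s$ is at most $12s/\sqrt N$. Markov's inequality gives

$$P(G_t^c)\le\frac{a_t}{N^2},\qquad a_t=\sum_{s=1}^t\Big(\frac{12s}{d_s}\Big)^4.$$

The almost sure statement follows from the Borel–Cantelli lemma, however the runs for different $N$ are coupled.

*Part 2.* Let $\psi=\phi-(\pi_t,\phi)$. Then $(\nu_t^N-\nu_t,\psi)=Z_t^N\Delta$ and $(\nu_t,|\psi|^4)\le16(\pi_t,|\phi|^4)$. On $G_t$ we have $Z_t^N\ge\gamma_1\cdots\gamma_t$. Hence (7), applied to $\psi$, gives (3) with

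$$b_t=\Big(\frac{12t+6}{\gamma_1\cdots\gamma_t}\Big)^4.$$

Under H2 the function $K_t|\phi|^4$ is bounded, so $(\pi_t,|\phi|^4)<\infty$ by (2).

*Part 3.* Switch the test back on, and first assume H2′. Then $(\pi_t,|\phi|^4)\le B/z_t\le B/\gamma_t$. Let $\mathcal H$ be the history before the resampling at time $t$. On $T_t$, the accepted batch satisfies

$$\mathbb E[(\pi_t^N,|\phi|^4)\mid\mathcal H]=\frac1{NW_t}\sum_iw_t^i\,|\phi(\bar x_t^i)|^4\le\frac B{\gamma_t}.$$

Since $\Delta^4\le8(\pi_t^N,|\phi|^4)+8(\pi_t,|\phi|^4)$ and $T_t\setminus G_t\in\mathcal H$, part 1 gives $\mathbb E[\Delta^4;T_t\setminus G_t]\le16a_tB/(\gamma_tN^2)$. Adding (3) and using $\|\phi\|_{t,4}\ge1$ proves (4).

Next assume H3. Given the particles at time $s-1$, let $M_s$ be the sub-probability law of the particles at time $s$ on the event that the first batch is accepted. With redraws allowed, their law is $\sum_{k\ge0}(1-p_s)^kM_s$. This is zero if $p_s=0$, and is $M_s/p_s\le M_s/\delta$ otherwise. Composing these kernels for $s=1,\dots,t$ gives $\mathbb E[\Delta^4;T_t]\le\delta^{-t}\,\mathbb E[\Delta^4;G_t]$, and (4) follows from (3). □

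## 4. PRACTICAL IMPLICATIONS

Under H0, H1 and H2, the theorem has the following consequences.

- For *any importance distribution*, the bounds in parts 1 and 2 are summable in $N$. Hence $(\pi_t^N,\phi)\to(\pi_t,\phi)$ almost surely, and this conclusion of [1] needs neither H2′ nor H3.
- For the *bootstrap filter*, $\rho_t=g$, so (4) holds. This recovers the $L^4$ bound of [3]. More generally, H2 implies H2′ whenever $f/q$ is bounded. Any Gaussian or Student's $t$ proposal acquires this property when it is mixed with a fixed positive proportion of $f$, as in defensive importance sampling [9].
- For the *optimal importance distribution*, with $\alpha$ the identity, the weights depend only on the old particles. Thus $p_s\in\{0,1\}$, and (4) holds by H3 with $\delta=1$.
- For any importance distribution, one may instead *restart from the initialization* after a rejection. If $N^2\ge2a_t$, each run completes time $t$ with probability at least $1/2$. This variant therefore terminates almost surely, and its output has the law of $\pi_t^N$ given $G_t$. By (3), $\mathbb E\,\Delta^4\le2b_t\|\phi\|_{t,4}^4/N^2$. Both assertions of [1, Theorem 3.1] then hold with no exceptional event.

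The next two examples show why the original statement has to be corrected for Algorithm 2.1 itself.

**Example 4.1** (An infinite loop is possible for every $N$)**.** Let $x_0$, $x_1-x_0$ and $y_1-x_1$ be independent standard Gaussian variables, and use the optimal importance distribution. The weight is the Gaussian density $\rho_1(x_1,x_0)=\mathcal N(y_1\mid x_0,2)$, which is bounded and tends to zero as $|x_0|\to\infty$. For any $\gamma_1>0$ and any $N$, with positive probability every initial particle gives a weight below $\gamma_1$. No batch is then ever accepted, so $P(T_1^c)>0$.

Moreover, if $\alpha$ is the identity, then $W_1$ is unchanged by redrawing and is an average of nondegenerate i.i.d. variables with mean $z_1$. For $\gamma_1\ge z_1$ the central limit theorem gives $\liminf_NP(T_1^c)\ge1/2$. So the upper bound in H0 is needed.

**Example 4.2** (H0–H2 allow an infinite $L^4$ error)**.** Let $u_k$ be the uniform density on $I_k=[k,k+1)$, $k\in\mathbb Z$. Let $\pi_0$ have density $\sum_{k\ge1}2^{-k}u_{-k}$. For $k\ge1$, put $\varepsilon_k=2^{-k^2}$ and

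$$\begin{aligned}
f(\cdot\mid x)&=u_k, & q(\cdot\mid x,y_1)&=\varepsilon_ku_k+(1-\varepsilon_k)u_0 &&\text{for }x\in I_{-k},\\
g(y_1\mid x)&=\varepsilon_k, & \phi(x)&=\varepsilon_k^{-1/4} &&\text{for }x\in I_k.
\end{aligned}$$

For $x\ge0$ let $f(\cdot\mid x)=q(\cdot\mid x,y_1)=u_0$, and for $x<1$ let $g(y_1\mid x)=\phi(x)=0$. This likelihood arises by observing $y_1=1/2$ from a state-dependent mixture of $u_0$ and $u_1$.

The functions $f$, $g$, $\rho_1$ and $|\phi|^4g$ are all bounded by $1$. Also $z_1=\sum_{k\ge1}2^{-k}\varepsilon_k\in(0,1)$ and $\|\phi\|_{1,4}^4=1/z_1<\infty$. For any $\gamma_1\in(0,z_1)$, conditions H0–H2 and all the hypotheses of [1] therefore hold at $t=1$. The loop ends almost surely, because, given the initial particles, a batch with all weights equal to $1$ has positive probability.

With probability $2^{-kN}$, all the initial particles lie in $I_{-k}$. Every sample of positive weight then lies in $I_k$, so $(\pi_1^N,\phi)^4=2^{k^2}$. Consequently

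$$\mathbb E\big[(\pi_1^N,\phi)^4\big]\ge\sup_{k\ge1}2^{k^2-kN}=\infty.$$

Since $(\pi_1,\phi)$ is finite, $\mathbb E\,\Delta^4=\infty$ for every $N$. The bound [1, Eq. (7)] thus fails even if its constant may depend on $\phi$ and $N$ is required to be large.

## 5. CONCLUSION

For bounded weights and thresholds below the predictive likelihoods, the single linear estimate (7) controls both the probability of a redraw and the $L^4$ error of runs without one. The constants are explicit, and the test function needs only a finite posterior fourth moment. Under the hypotheses of [1] alone, the rare runs with redraws can make the $L^4$ error infinite. The bound extends to all completed runs under H2′ or H3, and it also holds for large $N$ when a rejection restarts the filter.
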